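\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}

\title{Equilibrium Characterization for Data Acquisition Games\\ with Any Number of Firms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study firms that compete on the accuracy of their models and are offered an exclusive corpus of data at a posted price. Dong, Elzayn, Jabbari, Kearns and Schutzman solved this game for two firms with a common power-law learning curve. We allow any number of firms and arbitrary learning curves. We prove that a pure equilibrium exists at every price, and we give closed forms for the boundaries of three price regimes. Under a balance condition that covers the two-firm theorem, the middle regime has exactly three equilibria. In general there can be exponentially many, and counting the pure ones is \#P-hard. Nevertheless, if market shares are bounded below one half, all equilibria in which the data is surely sold follow nearly the same cutoff rule. Their expected number of bidders is given by an explicit formula, up to an error independent of the number of firms. Finally, we show that the antimonopolistic conclusion of the two-firm analysis extends to three or more firms only when the combined competition exponent equals one.
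\end{abstract}

\section{Introduction}

An exclusive corpus of training data is valuable to a firm for two reasons: it improves the firm's model, and it is denied to the firm's rivals. Dong et al.~\cite{dong} captured both motives in a game between two firms whose market shares depend on their relative errors. Their main theorem identifies three regimes. Both firms try to buy cheap data, neither tries to buy expensive data, and at intermediate prices these two equilibria coexist with a unique mixed one. They deduce that the leading firm's expected market share never rises. We ask what the equilibria are in a market of any size, and whether the leader still loses ground.

In our model there are $N$ firms, each with its own endowment and learning curve. The rules are otherwise those of~\cite{dong}. A third firm changes the nature of the game. With two firms, a rival's bid always makes the data more valuable. With three, a bid by a harmless rival lowers the chance that a dangerous rival wins, and this can make abstaining attractive. The game then mixes coordination with congestion, and even the existence of a pure equilibrium is unclear.

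In Section~\ref{sec:char} we prove our main result, Theorem~\ref{thm:main}. It constructs a pure equilibrium at every price and determines the three regimes exactly. It also shows that the mixed equilibrium is unique in \emph{balanced} markets of any size. The theorem of~\cite{dong} is the case $N=2$ with power-law learning curves.

In Section~\ref{sec:mixed} we turn to markets that need not be balanced. Their equilibria can be exponentially many and hard to count (Theorem~\ref{thm:hard}). We show that, under a mild bound on market shares, the pure and mixed equilibria with a certain sale all nearly agree on who bids (Theorem~\ref{thm:cutoff}).

Finally, in Section~\ref{sec:share} we return to the power-law model, with exponent $b$. For $N\ge3$ and every $b\neq1$, the leader can gain in equilibrium. It can be the only bidder precisely when $b>1$ and $N>2+b^{b/(b-1)}/(b-1)$. Section~\ref{sec:ext} discusses robustness, and Section~\ref{sec:future} states what our characterization leaves open.

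\subsection{Related Work}

The closest work is~\cite{dong}, from which we take the game. We know of no earlier analysis of it with more than two firms. Hossain and Chen~\cite{hossain} study fixed-price data markets with many buyers and negative externalities. There a dataset can be sold to every buyer, so a purchase preempts nobody. Other work designs mechanisms for selling data to competitors~\cite{agarwal,bonatti}, studies competition among sellers~\cite{chaudhury}, or asks when competitors share data~\cite{tsoy,colin}. In particular, Colin-Mourre et al.~\cite{colin} use a many-firm market share of the same ratio form as ours.

Preemptive purchases are a classical subject in industrial organization~\cite{gilbert}. Jehiel and Moldovanu~\cite{jehiel} showed that a buyer may abstain in order to affect which rival wins, and the same force operates here. First-price auctions with externalities are known to have pure equilibria~\cite{paesleme}, but those equilibria rely on bidders being able to outbid one another, which a posted price forbids.

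Our proofs draw on some known techniques. The first phase of our algorithm resembles the ordering arguments used for congestion games with player-specific payoffs~\cite{milchtaich}. Obtaining mixed equilibria from the fixed point index follows G\"ul et al.~\cite{gul}. Our uniqueness proof is a univalence argument in the spirit of Gale and Nikaido~\cite{gale}, although it does not use their theorem.

\section{Framework}

We first describe how errors determine market shares, and then define the game.

\subsection{Error-Based Market Share}

There are $N\ge2$ firms. Firm $i$ holds $m_i$ data points, and its best model trained on $m$ points has excess error $\err_i(m)>0$. We assume only that $\err_i$ is strictly decreasing. For a competition exponent $a>0$, the market is divided in proportion to the weights $w_i(m)=\err_i(m)^{-a}$. When $N=2$ this is the market share of~\cite{dong}. That paper works with $w_i(m)=m^b$ for some $b>0$, which we call the \emph{power model}.

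A corpus of $n$ further points is for sale. Let $W=\sum_i w_i(m_i)$ and $\delta_i=w_i(m_i+n)-w_i(m_i)$, and put
\[
s_i=\frac{w_i(m_i)}{W},\qquad t_i=\frac{\delta_i}{W+\delta_i}.
\]
Thus $s_i$ is the initial share of Firm $i$. If Firm $j$ obtains the corpus, it takes a fraction $t_j$ of every rival's customers: Firm $i\ne j$ loses $s_it_j$, and Firm $j$ gains $(1-s_j)t_j$.

Every positive probability vector $s$ and every $t\in(0,1)^N$ arise from some learning curves. In the power model, firms with more data have larger $t_i$ if $b>1$ and smaller $t_i$ if $b<1$. If $b=1$, all the $t_i$ are equal.

\subsection{The Structure of the Game}

The seller posts a price $p$, and the firms simultaneously choose Buy or Not Buy. We call a firm that chooses Buy a \emph{bidder}. If there are bidders, a uniformly random one receives the corpus and pays $p$. A firm's utility is its final market share minus its payment.

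For a nonempty set $S$ of firms, let $\bar t(S)$ be the average of $t_j$ over $S$, and let $\bar t(\emptyset)=0$. Suppose the other bidders form the set $S$. A bid by Firm $i$ wins with probability $1/(|S|+1)$, and otherwise leaves the distribution of the winner unchanged. Its gain from bidding is therefore
\begin{equation}\label{eq:gain}
\Delta_i(S)=\frac{(1-s_i)t_i+s_i\bar t(S)-p}{|S|+1}.
\end{equation}

A mixed profile is a vector $\alpha\in[0,1]^N$ of independent bidding probabilities. Let $G_i(\alpha)$ be the expectation of $\Delta_i$. Then $\alpha$ is a (Nash) \emph{equilibrium} if $G_i\ge0$ whenever $\alpha_i>0$, and $G_i\le0$ whenever $\alpha_i<1$. We identify a pure profile with its set of bidders, and call a pure equilibrium \emph{strict} if no firm is indifferent. The sale is \emph{certain} if some $\alpha_i$ equals $1$.

\section{Equilibria of the Game}

We begin with the quantities that delimit the regimes. Fix a firm $h$ with the largest $t_h$, and let
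\begin{align*}
C_i&=(1-s_i)t_i, & A_{ij}&=C_i+s_it_j\quad(i\neq j),\\
L&=\max_i C_i, & U&=\max\Big\{C_h,\ \max_{j\ne h}A_{jh}\Big\}.
\end{align*}
The corpus is worth $C_i$ to Firm $i$ if it would otherwise go unsold, and $A_{ij}$ if it would otherwise go to Firm $j$. We have $L\le U\le t_h$ and
\begin{equation}\label{eq:recip}
A_{ij}-A_{ji}=(1-s_i-s_j)(t_i-t_j).
\end{equation}
This difference vanishes when $N=2$, which is what makes that case special.

We also use
\[
x_i=t_i-p,\qquad \rho_i=\frac{1-s_i}{s_i},\qquad \theta_i=-\rho_ix_i,
\]
and call Firm $i$ \emph{eager} if $x_i>0$. Write $x(S)$ and $\bar x(S)$ for the sum and the average of $x_j$ over $S$. For $S\ne\emptyset$, Equation~\eqref{eq:gain} becomes
\begin{equation}\label{eq:gain2}
\Delta_i(S)=\frac{s_i\,(\bar x(S)-\theta_i)}{|S|+1}=\frac{\sum_{j\in S}(A_{ij}-p)}{|S|(|S|+1)}.
\end{equation}
Since $s_i+s_j\le1$, we have $\rho_i\rho_j\ge1$ for all $i\ne j$.

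\begin{definition}
The \emph{contenders} are the firms in $I=\{h\}\cup\{j\ne h:A_{jh}\ge p\}$. The market is \emph{balanced} at price $p$ if $|I|\ge2$ and, for every $i\in I$,
\[
\sum_{j\in I-i}(A_{ij}-p)<|I|\min_{j\in I-i}(A_{ij}-p).
\]
\end{definition}

By~\eqref{eq:gain}, Not Buy is strictly dominant for every firm outside $I$. The sum above has $|I|-1$ terms, so balance implies $A_{ij}>p$ for all distinct contenders. Every two-firm market is balanced at all $p<U$. So is every market, of any size, whose $t_i$ are equal. At a given $p<U$, this remains true after a small perturbation of $s$ and $t$. Proofs that do not follow their statements appear in Appendix~\ref{sec:omitted}.

\subsection{Characterization of the Equilibria}\label{sec:char}

\begin{theorem}\label{thm:main}
For any number of firms, any learning curves and any price, a pure equilibrium exists and can be found in $O(N^2)$ arithmetic operations. Moreover:
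\begin{enumerate}
\item When $p<L$, the sale is certain in every equilibrium. When $p\ge L$, the empty set is an equilibrium.
\item When $p>U$, the empty set is the unique equilibrium. When $p\le U$, there is a pure equilibrium in which the data is sold.
\item When $L<p<U$, every pure equilibrium with a sale has at least two bidders. At all but finitely many of these prices, there is also an equilibrium that is not pure.
\item Suppose the market is balanced at $p$. If $p<L$, then $I$ is the unique equilibrium. If $p>L$, there are exactly three equilibria: $\emptyset$, $I$, and a mixed equilibrium whose probability of sale lies strictly between $0$ and $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(1)} If $C_i>p$, then Buy is strictly dominant for Firm $i$ by~\eqref{eq:gain}. If $C_i\le p$ for all $i$, then no firm gains by bidding alone.

\medskip
\textbf{(2)} If $p>U$, then $h$ is the only contender, and it does not bid alone because $C_h<p$.

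Now let $p\le U$. If $p=t_h$, then $U=t_h$, so at least two firms have $x_i=0$. These firms form an equilibrium by~\eqref{eq:gain2}. We may therefore assume $p<t_h$, so that $h$ is eager.

Call a member $i$ of a set $S$ \emph{content} if
\[
f_i(S):=\sum_{j\in S-i}(x_j-\theta_i)=x(S)+\big((|S|-1)\rho_i-1\big)x_i\ \ge\ 0.
\]
We start with all firms in $S$ and delete discontented members one at a time. A sole member is content, so $S$ stays nonempty. We choose the order of deletion so as to preserve the invariant
\begin{equation}\label{eq:inv}
\bar x(S)<\theta_o\quad\text{for every }o\notin S.
\end{equation}
A firm that has just been deleted satisfies this inequality, because it was discontented.

\emph{Phase 1.} While some non-eager member is discontented, delete such a member $i$ with the largest $\theta_i$. For any other non-eager member $l$, the deletion changes $f_l$ by $\theta_l-x_i\ge0$. Content non-eager members thus stay content, and the deleted firms have nonincreasing values of $\theta$. After $i$ is deleted we have $\bar x(S)<\theta_i\le\theta_o$ for every previously deleted $o$, so \eqref{eq:inv} is preserved.

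\emph{Phase 2.} Suppose that an eager member $i$ is discontented when Phase 1 ends. Put $k=|S|-1\ge1$, and let $j$ minimize $x_j$ over $S$. Then $x_j\le\bar x(S-i)<-\rho_ix_i<0$. In particular, $j$ is not eager, so it is content. If $k\rho_i<1$, then $f_i<0$ would give
\[
x(S)<(1-k\rho_i)x_i<(1/\rho_i-k)|x_j|\le(\rho_j-k)|x_j|\le(k\rho_j-1)|x_j|,
\]
contradicting $f_j\ge0$. Hence $k\rho_i\ge1$, and $f_i<0$ gives $x(S)<0$. Every non-eager member $l$ is content, so $(k\rho_l-1)x_l>0$. This forces $\rho_l<1$, that is, $s_l>1/2$. Therefore $j$ is the only non-eager member.

Now delete discontented eager members, in any order, until none is left. When $l$ is deleted from the current set $S$, we have $x_j\le\bar x(S-l)<-\rho_lx_l$. Hence $x_l<\rho_j|x_j|=\theta_j$, so $f_j$ strictly increases and $j$ stays content. Also $\bar x(S-l)<0<x_l$, so the average falls and \eqref{eq:inv} is preserved.

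At the end all members are content and \eqref{eq:inv} holds. If $|S|\ge2$, then $S$ is an equilibrium by~\eqref{eq:gain2}. If $|S|=1$, then Phase 2 deleted nobody, since any deletion there leaves $f_j>0$. Thus $S=\{h\}$, and \eqref{eq:inv} says that $A_{oh}<p$ for all $o\ne h$. As $p\le U$, we get $C_h\ge p$, so $\{h\}$ is an equilibrium. There are fewer than $N$ deletions, each taking $O(N)$ operations. This also proves the first sentence of the theorem.

\medskip
\textbf{(3)} When $p>L$ a lone bidder prefers to withdraw, and $\emptyset$ is a strict equilibrium.

The equilibria are the fixed points of the continuous self-map of the cube whose $i$th coordinate is $\min\{1,\max\{0,\alpha_i+G_i(\alpha)\}\}$. By the Lefschetz--Hopf theorem, if such a map has finitely many fixed points, then their indices sum to one~\cite{granas}. Near a strict equilibrium our map is constant, so the index there is one. Consequently,
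\begin{equation}\label{eq:index}
\text{if every equilibrium is pure and strict, then there is only one.}
\end{equation}
Each $\Delta_i(S)$ vanishes at exactly one price. At all other prices every pure equilibrium is strict. Parts 1 and 2 supply two of them, so some equilibrium is not pure.

\medskip
\textbf{(4)} Discard the firms outside $I$, and put $d=|I|$. By balance, $\Delta_i(S)>0$ for all nonempty $S$. So if one contender bids surely in an equilibrium, then all do, and $I$ is a strict equilibrium. With Part 1 this settles the case $p<L$. If $p>L$, the only pure equilibria are $\emptyset$ and $I$, and both are strict. By~\eqref{eq:index} there is a third equilibrium. Any such equilibrium has all $\alpha_i<1$ and at least two positive coordinates. It remains to prove that there is only one.

Change variables to $\lambda_j=-\log(1-\alpha_j)\in[0,\infty)$, and define
\begin{equation}\label{eq:phi}
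\Phi_i(\lambda)=\frac{G_i(\alpha)}{\prod_{j\in I-i}(1-\alpha_j)}=\sum_{S\subseteq I-i}\Delta_i(S)\prod_{j\in S}(e^{\lambda_j}-1).
\end{equation}
This does not depend on $\lambda_i$, and for $l\ne i$,
\begin{equation}\label{eq:dphi}
\frac{\partial\Phi_i}{\partial\lambda_l}=\sum_{S\subseteq I-i}\Delta_i(S\cup\{l\})\prod_{j\in S}(e^{\lambda_j}-1)>0.
\end{equation}

Let $z\in\mathbb R^I$ satisfy $\sum_lz_l\ge0$ and $z_i=\min_lz_l<0$. We claim that $\Phi_i$ strictly increases in the direction $z$. By~\eqref{eq:dphi}, it suffices to show that $\sum_{l\ne i}z_l\Delta_i(S\cup\{l\})>0$ for each $S\subseteq I-i$. Write $v_l=A_{il}-p$, $v_*=\min_{l\in I-i}v_l>0$, $v(S)=\sum_{l\in S}v_l$ and $r=|S|$. By~\eqref{eq:gain2},
\[
(r+1)(r+2)\,\Delta_i(S\cup\{l\})=v(S)+v_*+e_l,\qquad
e_l=\begin{cases}2v(S)/r-v_*,&l\in S,\\ v_l-v_*,&l\notin S.\end{cases}
\]
Each $e_l$ is nonnegative, and balance gives
\[
\sum_{l\ne i}e_l=v(S)+v(I-i)-(d-1)v_*<v(S)+v_*.
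\]
Since $\sum_{l\ne i}z_l\ge|z_i|$ and every $z_l\ge-|z_i|$, we obtain
\[
\sum_{l\ne i}z_l\big(v(S)+v_*+e_l\big)\ge|z_i|\Big(v(S)+v_*-\sum_{l\ne i}e_l\Big)>0,
\]
as claimed.

Now let $\lambda\ne0$ be an equilibrium. We show that, for $\lambda'\in[0,\infty)^I$,
\begin{equation}\label{eq:compare}
\lambda'\ne\lambda\ \text{ and }\ \textstyle\sum_l\lambda'_l\ge\sum_l\lambda_l
\quad\Longrightarrow\quad \Phi_i(\lambda')>0\text{ for some }i.
\end{equation}
Put $z=\lambda'-\lambda$. If $z$ has a negative coordinate, let $z_i$ be the smallest. Then $\lambda_i>0$, so $\Phi_i(\lambda)=0$, and the claim gives $\Phi_i(\lambda')>0$. Otherwise $z\ge0$ and some $z_l>0$. Choose $i\ne l$ with $\lambda_i>0$. Then \eqref{eq:dphi} gives $\Phi_i(\lambda')>\Phi_i(\lambda)=0$. This proves~\eqref{eq:compare}.

A profile with $\alpha'_i<1$ and $\Phi_i(\lambda')>0$ is not an equilibrium. Of two distinct mixed equilibria, one would have a coordinate sum at least that of the other, contradicting~\eqref{eq:compare}.
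\end{proof}

For $N=2$, the parameters of~\cite{dong} are $C=C_1$, $D=C_2$ and $A=A_{12}=A_{21}$, so that $L=\max\{C,D\}$ and $U=A$. Parts 2 and 4 then give their Theorem~2, and their formula for the mixed equilibrium is the pair of equations $\Phi_1=\Phi_2=0$. Their statement also asserts uniqueness at $p=L$ and $p=U$. These endpoints must be excluded, since Parts 1 and 2 give two equilibria at each.

Theorem~\ref{thm:main} also has a consequence for the seller. The largest revenue that any posted price earns in any equilibrium is exactly $U$.

\subsection{Mixed Equilibria, Multiplicity and Cutoffs}\label{sec:mixed}

Dong et al.\ observed that in their mixed equilibrium a higher price makes a purchase more likely. This persists in balanced markets of any size.

\begin{lemma}\label{lem:mono}
Let $L<p<p'$. Suppose the market is balanced at both prices, with the same contenders. Then the mixed equilibrium has a strictly higher probability of sale at $p'$ than at $p$.
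\end{lemma}

Without balance, the list of three equilibria can fail badly.

\begin{theorem}\label{thm:hard}
Let $N\ge3$.
\begin{enumerate}
\item Unless all the $t_i$ are equal, there is an interval of prices at which a nonempty proper subset of the firms is an equilibrium.
\item In the power model with any $b\ne1$, some instance has at least $\binom{N-1}{\lfloor (N-1)/2\rfloor}$ strict equilibria.
\item Given rational $s$, $t$ and $p$, with $N$ part of the input, counting the pure equilibria is \#P-hard under Turing reductions.
\end{enumerate}
\end{theorem}

We therefore look for what the equilibria have in common. Let $X=\sum_i\max\{x_i,0\}$, sort the thresholds as $\theta_{(1)}\le\dots\le\theta_{(N)}$, and define
\[
k^*=\max\{k:\ k\,\theta_{(k)}\le X\},\qquad \bar A=\min_i\frac1{N-1}\sum_{j\ne i}A_{ij}.
\]

\begin{theorem}\label{thm:cutoff}
Let $N\ge3$, $p<t_h$ and $0<\eps<1$. Suppose every firm with $t_i<p$ has $s_i\le(1-\eps)/2$. Let $\alpha$ be any equilibrium, pure or mixed, in which the sale is certain, and let $\kappa=\sum_i\alpha_i$.
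\begin{enumerate}
\item If $(\kappa+7/\eps)\,\theta_i<X$, then $\alpha_i=1$. In particular, every eager firm bids surely.
\item If $\theta_i>0$ and $(\kappa-3)\,\theta_i>X$, then $\alpha_i=0$.
\item The expected number of bidders satisfies $k^*-7/\eps\le\kappa<k^*+4$.
\item If $p<\bar A$, then every firm bids surely.
\end{enumerate}
The order $1/\eps$ of the error in Part 3 cannot be improved.
\end{theorem}

When $p<L$ the theorem applies to every equilibrium. By~\eqref{eq:gain2}, the set of all firms is not an equilibrium if $p>\bar A$. So, under the hypotheses of the theorem, $\min\{L,\bar A\}$ is the exact threshold below which universal bidding is the unique equilibrium.

\subsection{Change in the Market Share}\label{sec:share}

We now take the power model with $m_1\ge\dots\ge m_N$, and ask whether the sale works against the leader as it does for two firms.

\begin{theorem}\label{thm:share}
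Fix $N\ge3$ and $b>0$.
\begin{enumerate}
\item If $b=1$ and $p\ne U$, then in every equilibrium and for every $k$, the expected total share of Firms $1,\dots,k$ does not increase.
\item If $b\ne1$, some instance with $m_1>m_2$ has a strict equilibrium that strictly increases the expected share of Firm 1.
\item There is an instance in which $\{1\}$ is an equilibrium if and only if
\[
b>1\quad\text{and}\quad N>2+\frac{b^{b/(b-1)}}{b-1}.
\]
In that case the instance can be chosen so that every firm's action is strictly dominant.
\end{enumerate}
\end{theorem}

For example, when $b=2$ the leader can buy the data unopposed in a market of seven firms, but never in a market of six. Each follower bears only part of the harm from the leader's purchase, and so none will pay the whole price to prevent it.

\section{Extensions and Robustness}\label{sec:ext}

We consider three variations of the model.

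\paragraph{Outside Option} Suppose a fixed weight is added to $W$ to represent customers who use none of the services, as in~\cite{colin}. Equation~\eqref{eq:gain} is unchanged, and now $\sum_is_i\le1$. The proofs of Theorems~\ref{thm:main} and~\ref{thm:cutoff} use only this inequality, so both continue to hold.

\paragraph{Correlated Equilibria} We proved that the sale is certain for $p<L$, and impossible for $p>U$, by eliminating strictly dominated actions. The thresholds $L$ and $U$ are therefore the same for correlated equilibria.

\paragraph{Personalized Prices} The existence of pure equilibria depends on the price being common. Take three firms with equal shares, $t=(0.3,0.6,0.1)$, and prices $(1/10,\,29/60,\,1/5)$. Buy is strictly dominant for Firm 1. Given this, Firm 2 wants to bid exactly when Firm 3 does not, and Firm 3 wants to bid exactly when Firm 2 does. No pure equilibrium exists.

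\section{Future Directions}\label{sec:future}

Our characterization leaves two cases open. First, in unbalanced markets we have not classified the equilibria whose probability of sale lies strictly between $0$ and $1$. They can occur only for $p\in[L,U]$. This window is narrow when Firm $h$ is small, since $L\ge(1-s_h)U$. Second, Theorem~\ref{thm:cutoff} excludes markets in which a firm with $t_i<p$ holds at least half of the customers. Its tightness shows that a different description is needed there. It would also be interesting to study repeated sales, where the gains in Theorem~\ref{thm:share} may compound.

\appendix
\section{Omitted Proofs}\label{sec:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
Let $\lambda$ and $\lambda'$ be the mixed equilibria at $p$ and $p'$. The probability of sale at $\lambda$ is $1-\exp(-\sum_l\lambda_l)$. Suppose that $\sum_l\lambda_l\ge\sum_l\lambda'_l$. Then, at price $p'$, some $\Phi_i(\lambda)$ is nonnegative. This follows from~\eqref{eq:compare} if $\lambda\ne\lambda'$, and from indifference if $\lambda=\lambda'$. Since $\Phi_i$ is strictly decreasing in the price, $\Phi_i(\lambda)>0$ at price $p$. This contradicts $\alpha_i<1$.
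\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(1) Choose $l$ with $t_l<t_h$, and choose $j\notin\{h,l\}$. Then $\bar A\le\frac1{N-1}\sum_{i\ne j}A_{ji}<A_{jh}\le U$. For $p\in(\bar A,U)$, Theorem~\ref{thm:main} gives a nonempty pure equilibrium, and the set of all firms is not an equilibrium.

(2) Give $N-1$ firms the same endowment, with common parameters $s$ and $t$. Give the remaining firm $h$ more data if $b>1$ and less if $b<1$, so that $t_h>t$. For $1\le k\le N-1$, choose
\begin{equation}\label{eq:window}
t+\frac{s(t_h-t)}{k+1}<p<t+\frac{s(t_h-t)}{k}.
\end{equation}
Let $h$ and any $k$ other firms bid. By~\eqref{eq:gain}, those $k$ firms strictly prefer to bid and the outsiders strictly prefer to abstain. By~\eqref{eq:recip}, $A_{hj}\ge A_{jh}>p$ for all $j\neq h$, so $h$ strictly prefers to bid. This gives $\binom{N-1}{k}$ strict equilibria.

(3) Given positive integers $c_1,\dots,c_M$ and $\tau$, counting the index sets whose entries sum to $\tau$ is \#P-complete (see~\cite{simon}). It suffices to count those of each size $k$ with $1\le k<M$. Put $\Theta=1+\tau+\sum_lc_l$, and let $\tau'\in\{\tau,\tau+\frac12\}$. Define Firms $0,\dots,M$ by $p=1/2$ and
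\[
s_l=\frac{c_l}{\Theta+c_l},\quad x_l=-\gamma c_l\quad(l\ge1),\qquad s_0=1-\sum_{l\ge1}s_l,\quad x_0=\gamma\big((k+1)\Theta+\tau'\big),
\]
where $\gamma=s_0/(4(k+2)\Theta)$. Then $s_0>0$ and $x_0<s_0/4$, all $t_i$ lie in $(0,1)$, and $L<p$. Also $\theta_l=\gamma\Theta$ for $l\ge1$.

A nonempty pure equilibrium has at least two members, and it contains Firm 0 by~\eqref{eq:gain2}. Write it as $\{0\}\cup J$. Firm 0 is willing to bid against any nonempty $J$, because $x_0>\theta_l$ gives $A_{0l}\ge A_{l0}>p$. Let $\omega(J)=\sum_{l\in J}(\Theta+c_l)$. The remaining equilibrium conditions are
\[
\omega(J-l)\le k\Theta+\tau'\ \text{ for all }l\in J,\qquad \omega(J)\ge k\Theta+\tau'\ \text{ if }|J|<M.
\]
As $\omega$ takes integer values, raising $\tau'$ from $\tau$ to $\tau+\frac12$ creates no equilibrium, and destroys exactly those with $\omega(J)=k\Theta+\tau$. These are the sets of size $k$ with sum $\tau$. The required number is thus the difference of two equilibrium counts.
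\end{proof}

For Theorem~\ref{thm:cutoff} we need to compare how two firms weigh a common rival. Fix a profile $\alpha$, and let $K_i$ be the number of bidders other than $i$. For $l\neq i$, put
\[
H_i=\E\frac1{K_i+1},\qquad \pi_{il}=\frac1{H_i}\,\E\,\frac{\mathbf 1\{l\text{ bids}\}}{K_i(K_i+1)},
\]
where $0/0=0$. Then $\sum_{l\ne i}\pi_{il}\le1$, with equality if some firm other than $i$ bids surely. By~\eqref{eq:gain},
\begin{equation}\label{eq:weights}
G_i/H_i=(1-s_i)t_i+s_i\sum_{l\ne i}\pi_{il}t_l-p.
\end{equation}

\begin{lemma}\label{lem:weights}
If $i,j,l$ are distinct and some firm other than $i$ bids surely, then $\pi_{jl}\le(2-\pi_{ji})\,\pi_{il}$.
\end{lemma}

\begin{proof}
Let $K$ count the bidders outside $\{i,j,l\}$, and let $\Pi(v)=\E v^K=\prod_{k\ne i,j,l}(1-\alpha_k+\alpha_kv)$. Define
\[
M_r=\int_0^1v^r\Pi(v)\,dv=\E\frac1{K+r+1},\qquad \beta_r=M_r-M_{r+1},\qquad \eta_r=(1-\alpha_l)M_r+\alpha_lM_{r+1}.
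\]
Conditioning on the actions of $i$, $j$ and $l$ gives $H_j=(1-\alpha_i)\eta_0+\alpha_i\eta_1$ and $H_j\pi_{ji}=\alpha_i(\eta_0-\eta_1)$, and
\[
\pi_{il}=\alpha_l\,\frac{(1-\alpha_j)\beta_0+\alpha_j\beta_1}{(1-\alpha_j)\eta_0+\alpha_j\eta_1},\qquad
\frac{\pi_{jl}}{2-\pi_{ji}}=\alpha_l\,\frac{(1-\alpha_i)\beta_0+\alpha_i\beta_1}{2(1-\alpha_i)\eta_0+\alpha_i(3\eta_1-\eta_0)}.
\]
Let $R=\max\{\beta_0/(2\eta_0),\ \beta_1/(3\eta_1-\eta_0)\}$. It suffices to show that $R\le\beta_1/\eta_1$, and that $R\le\beta_0/\eta_0$ when $\alpha_j<1$.

Since $\eta_0\le2\eta_1$, we have $3\eta_1-\eta_0\ge\eta_1>0$. Next, $(1-v)\Pi'(v)/\Pi(v)$ is nonincreasing on $(0,1]$. Chebyshev's integral inequality for the measure $v\Pi(v)\,dv$ therefore gives
\[
M_1\int_0^1v^2(1-v)\Pi'(v)\,dv\le M_2\int_0^1v(1-v)\Pi'(v)\,dv.
\]
Integrating by parts, $M_1(3M_2-2M_1)\le M_2(2M_1-M_0)$, which rearranges to $M_2/M_1\le2\beta_1/\beta_0$. By Cauchy--Schwarz, $M_1/M_0\le M_2/M_1$, and so $\eta_1/\eta_0\le M_2/M_1\le2\beta_1/\beta_0$. This proves $R\le\beta_1/\eta_1$.

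If $\alpha_j<1$, then some firm outside $\{i,j\}$ bids surely. Hence $\eta_1\ge\frac23\eta_0$, that is, $3\eta_1-\eta_0\ge\eta_0$. As $\beta_1\le\beta_0$, we get $R\le\beta_0/\eta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
Call a firm \emph{active} if it bids with positive probability. Let $j$ be an active firm with the least $t_j$. Put $c=p-t_j$, $\xi_l=t_l-t_j$ and $\nu_i=\sum_{l\ne i}\pi_{il}\xi_l\ge0$. From $G_j\ge0$ and~\eqref{eq:weights} we get $c\le s_j\nu_j$. If $i\ne j$ and $\alpha_i<1$, then some firm other than $i$ bids surely, so Lemma~\ref{lem:weights} yields
\begin{equation}\label{eq:key}
c/s_j\le\nu_j\le\pi_{ji}\,\xi_i+(2-\pi_{ji})\,\nu_i.
\end{equation}

\emph{Eager firms.} Suppose $i$ is eager, so that $\xi_i>c$, and suppose $\alpha_i<1$. Then $G_i\le0$ reads $(1-s_i)\xi_i+s_i\nu_i\le c$. This forces $0\le\nu_i<c<\xi_i$. In particular $t_j<p$, so $j\ne i$ and $s_j<1/2$. Since $N\ge3$, we have $1-s_i>s_j$. The right side of~\eqref{eq:key} is at most $\xi_i+\nu_i$, and so
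\[
c\ge(1-s_i)\xi_i+s_i\nu_i>s_j\xi_i+(1-s_j)\nu_i\ge s_j(\xi_i+\nu_i)\ge c.
\]
This is a contradiction. Hence every eager firm, including $h$, bids surely.

\emph{Part 2.} Let $i$ be non-eager. Then $K_i\ge1$, and we put $r_i=H_i/\E\frac1{K_i(K_i+1)}$. Every $\pi_{il}$ is at most $1/r_i$, with equality for eager $l$. Thus $G_i=s_iH_i(T_i-\theta_i)$, where
\begin{equation}\label{eq:T}
T_i=\sum_{l\ne i}\pi_{il}x_l=\frac X{r_i}-\sum_{l\ne i:\ x_l<0}\pi_{il}|x_l|.
\end{equation}
We claim that $\kappa-3\le r_i\le\kappa$. The number $r_i$ is the mean of $K_i$ after reweighting by the decreasing function $1/(K_i(K_i+1))$, so $r_i\le\E K_i\le\kappa$. For the lower bound, let $Q(v)=\prod_{l\ne i,h}(1-\alpha_l+\alpha_lv)$. Then $r_i=\int_0^1vQ\big/\int_0^1(1-v)Q$, and $Q'\ge(\kappa-2)Q$ on $[0,1]$. Integration by parts gives
\[
(r_i+1)\int_0^1(1-v)Q=\int_0^1Q\ \ge\ \int_0^1(1-v)Q'\ \ge\ (\kappa-2)\int_0^1(1-v)Q,
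\]
which proves the claim. If $i$ is active, then $0\le\theta_i\le T_i\le X/r_i$, so $(\kappa-3)\theta_i\le X$.

\emph{Part 1.} Let $\alpha_i<1$. Then $i$ is non-eager and $\theta_i\ge T_i$, so it suffices to show that $T_i\ge X/(\kappa+7/\eps)$. If $c\le0$, no active firm has $x_l<0$, and \eqref{eq:T} gives $T_i\ge X/\kappa$. Assume $c>0$.

Suppose first that $\kappa\ge7$. By Part 2, each active $l$ with $x_l<0$ satisfies $|x_l|=\theta_l/\rho_l\le2s_lX/(\kappa-3)$. Hence
\[
T_i\ge\frac X{r_i}\Big(1-\frac2{\kappa-3}\Big)\ge\frac{X(\kappa-5)}{\kappa(\kappa-3)}\ge\frac X{\kappa+7}.
\]

Suppose next that $\kappa<7$. We have $c\le(1-\eps)\nu_i$. For $i=j$ this follows from $c\le s_j\nu_j$. For $i\ne j$ it follows from~\eqref{eq:key}, because $c/s_j\ge2c/(1-\eps)$ and $\xi_i\le c\le c/(1-\eps)$. Every active $l$ has $x_l\ge-c$, so \eqref{eq:T} gives $\nu_i=T_i+c\ge X/\kappa$. Therefore $T_i=\nu_i-c\ge\eps\nu_i\ge\eps X/7$.

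\emph{Part 3.} If $\kappa+7/\eps<k^*$, then Part 1 makes the $k^*$ firms with the lowest thresholds bid surely, so $\kappa\ge k^*$. If $\kappa\ge k^*+4$, then $k^*<N$ and $(\kappa-3)\theta_{(k^*+1)}\ge(k^*+1)\theta_{(k^*+1)}>X>0$, so Part 2 leaves at most $k^*$ active firms. Both cases are contradictory.

\emph{Part 4.} Let $i$ be non-eager, and let $S\not\ni i$ contain all eager firms. Each $l\notin S$ has $x_l\le0\le\theta_i$. So, if $p<\bar A$,
\[
\sum_{l\in S}(x_l-\theta_i)\ge\sum_{l\ne i}(x_l-\theta_i)=\frac1{s_i}\sum_{l\ne i}(A_{il}-p)>0.
\]
Thus $G_i>0$ and $\alpha_i=1$.

\emph{Tightness.} Take $p=1/2$, a small $X>0$ and a large $N$. Let $s_2=(1-\eps)/2$, and split the rest of the market equally among the other firms. Choose $t$ so that $x_1=X$, $\theta_2=X$, and $\theta_l=\eps X$ for $l\ge3$. Then $A_{12}\ge A_{21}=p$, and $\bar x(\{1,2\})=\eps X/(1+\eps)<\theta_l$ for $l\ge3$. So $\{1,2\}$ is an equilibrium with $\kappa=2$, whereas $k^*\ge\lfloor1/\eps\rfloor$.
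\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:share}]
Firm $i$ obtains the corpus with probability $q_i=\alpha_iH_i$. Its expected share changes by $q_it_i-s_i\sum_lq_lt_l$.

(1) All the $t_i$ have a common value $t=U$. If $p>U$, nothing is sold. If $p<U$, the market is balanced and every firm is a contender, so either all $\alpha_i=1$ or all $\alpha_i<1$. In the second case, with $y_l=\alpha_l/(1-\alpha_l)$, Equation~\eqref{eq:phi} becomes
\[
\Phi_i=(t-p)\sum_{S\not\ni i}\frac{\prod_{l\in S}y_l}{|S|+1}-s_it.
\]
If $i<j$ and $\alpha_i>\alpha_j$, then $s_i\ge s_j$ and $y_i>y_j$ give $\Phi_j>\Phi_i=0$, which is impossible. In both cases, then, $\alpha_1\le\dots\le\alpha_N$. It follows that $H_1\le\dots\le H_N$ and $q_1\le\dots\le q_N$. Therefore
\[
\sum_{i\le k}q_i\le\frac kN\sum_lq_l\le\Big(\sum_{i\le k}s_i\Big)\sum_lq_l,
\]
as required.

(2) Use the instance in~\eqref{eq:window} with $k=1$. If $b>1$, then $h=1$ and we take the strict equilibrium $\{1,2\}$. If $b<1$, then $h=N$ and we take $\{1,N\}$. The expected share of Firm 1 changes by $\frac12(t_1-s_1(t+t_h))$. As the endowment of $h$ approaches the common endowment, this tends to $\frac t2(1-2/N)>0$. Fix an instance in which the change is positive. All the inequalities involved are strict, so they survive a small increase in $m_1$, which ensures $m_1>m_2$.

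(3) The set $\{1\}$ is an equilibrium exactly when $C_1\ge p\ge\max_{j\ne1}A_{j1}$. Put $r=m_1/m_2$ and $\omega=(1-s_1-s_2)/s_2\le N-2$. The inequality $C_1\ge A_{21}$ is equivalent to
\begin{equation}\label{eq:alone}
\omega\,t_1/t_2\ge\omega+r^b.
\end{equation}
It forces $t_1>t_2$, and hence $b>1$ and $r>1$. Since $\delta_i=\int_0^nb(m_i+u)^{b-1}du$, we then have $t_1/t_2<\delta_1/\delta_2\le r^{b-1}$. Thus
\[
N-2\ge\omega>\frac{r^b}{r^{b-1}-1}\ge\frac{b^{b/(b-1)}}{b-1},
\]
where the last step holds because the middle fraction is minimized at $r^{b-1}=b$.

Conversely, suppose that $b$ and $N$ satisfy the stated bounds. Take $m_2=\dots=m_N$ and $r^{b-1}=b$, so that $\omega=N-2$. As $n/m_2\to0$ we have $t_1/t_2\to b$, so \eqref{eq:alone} eventually holds strictly. At any price in $(A_{21},C_1)$, Buy is strictly dominant for Firm 1 and Not Buy is strictly dominant for every other firm.

The constructions in (2) and (3) rest on strict inequalities, and the game depends only on the ratios $m_i/n$. The endowments and $n$ can therefore be taken to be integers.
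\end{proof}

\end{document}
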